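# The Number of Patterns in a Labeled Ordered Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many distinct ordered tree patterns can occur in a document tree with $n$ nodes and $\sigma$ labels. This is the size of the space that a tree miner such as OPTT searches when pattern size is unbounded. We show that the maximum is $\Theta(\lambda_\sigma^n)$ and determine $\lambda_\sigma$ for every $\sigma$. For one label, $\lambda_1=4^{1/3}$, and documents of bounded depth cannot attain this rate. For two labels, $\lambda_2=1.75795\ldots$ is the positive root of $x^{20}=16x^{15}+13x^{10}+4x^5+4$, and depth three is necessary and sufficient. For three or more labels, the rate is the same as for subsequences of a string, and we find the exact maximum for every $n$. These rates are the worst-case exponents of OPTT, even with convexity pruning.

## 1 Introduction

Labeled ordered trees are a standard model of semi-structured documents. Abe, Kawasoe, Asai, Arimura and Arikawa [1] gave an algorithm, OPTT, that finds the tree patterns best separating positive documents from negative ones. It generates each pattern at most once, however often the pattern occurs. Its cost therefore depends on the number of *distinct* patterns in the data. The running-time analysis in [1] concerns patterns of bounded size. In this paper, we determine how large the search space becomes when that bound is removed.

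Consider first a flat document, consisting of a root and a row of leaves. The patterns at its root are the subsequences of a string, whose maximum number is known [3,6]. Nesting has two opposite effects. It removes choices, since a child is lost when its parent is deleted. It also helps to tell choices apart, since a subtree can act as a new letter. For example, over the labels $a,b$, a root with seven leaves has at most 54 patterns at the root. If the seven nodes are arranged as
$$a\;\;b\;\;a(a\,b)\;\;b\;\;a,$$
where parentheses enclose children, there are 68. We find that nesting increases the exponential rate exactly when there are at most two labels.

### 1.1 Main Results

Let $P_\sigma(n)$ be the largest number of distinct nonempty patterns in an $n$-node tree over $\sigma$ labels. We prove that $P_\sigma(n)=\Theta(\lambda_\sigma^n)$, with $\lambda_\sigma$ as in Table 1.

**Table 1.** Growth rates. A flat document has depth two.

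| Labels | Rate $\lambda_\sigma$ | Range from [4,6,11] | Least depth attaining the rate |
|---|---|---|---|
| $\sigma=1$ | $4^{1/3}=1.58740\ldots$ | $[1.495,\,2]$ | unbounded |
| $\sigma=2$ | $1.75795\ldots$ | $[1.618,\,2]$ | 3 |
| $\sigma\ge3$ | positive root of $x^\sigma=x^{\sigma-1}+\dots+1$ | $[\lambda_\sigma,\,2]$ | 2 |

The three rows are Theorems 1, 2 and 3. Theorem 3 also gives an exact formula for $P_\sigma(n)$. Theorem 4 shows that the worst-case running time of OPTT is $\lambda_\sigma^n$ up to polynomial factors.

The case of two labels is the hardest. Our extremal documents repeat a unit of twenty nodes, and the upper bound must account exactly for the patterns shared by different parts of that unit. Its numerical verification is collected in a table of nine rows. No proof relies on a computer search.

### 1.2 Organization

Section 2 fixes the definitions. Section 3 gives a counting recurrence and three constructions. Section 4 proves that the constructions have optimal growth and applies this to OPTT. Section 5 concludes.

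### 1.3 Related Works

For strings, a cyclically repeating word has the most distinct subsequences; see Chase [3] and Flaxman, Harrow and Sorkin [6]. The closest result on trees is due to Czabarka, Székely and Wagner [4], who showed that the maximum number of nonisomorphic subtrees of an *unlabeled, unordered* tree is $\Theta(5^{n/4})$. Our construction for one label borrows their idea of attaching small pieces to a long path. These results give the lower bounds in the third column of Table 1.

For ordered trees, we know of no earlier upper bound on the rate below 2. That bound comes from counting subtrees as sets of nodes, as in [11].

Rightmost expansion is due to Asai et al. [2] and Zaki [12], and convexity pruning to Morishita and Sese [9]. Komoto, Kurita and Ono [8] study how depth affects the complexity of listing closed and maximal patterns.

In Section 4.2 we bound growth by means of an invariant polytope. This method is used for joint spectral radii [7], and Rote [10] applied it to counting vertex subsets of trees. Here we count isomorphism classes, so the natural state has unbounded dimension. We first replace it by a finite-dimensional upper bound that is exact on the extremal documents.

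## 2 Preliminaries

### 2.1 Labeled Ordered Trees

All trees are rooted and ordered, with node labels from an alphabet of size $\sigma$. Isomorphic trees are identified. As in [1], a pattern *occurs* in a document if there is a one-to-one map from its nodes to those of the document that preserves labels, the parent relation and the order of siblings. The *depth* of a tree is the largest number of nodes on a path from the root to a leaf.

A *forest* is a finite sequence of trees, and $|F|$ is its number of nodes. We write $a(F)$ for the tree with root label $a$ and child forest $F$. A one-node tree is a *singleton*, and a forest of singletons is *flat*.

A *subforest* of $F$ is a forest obtained by repeatedly deleting childless nodes. Let $f(F)$ be the number of distinct subforests, including $F$ and the empty forest, and put
$$M_\sigma(n)=\max_{|F|=n}f(F).$$
This function is nondecreasing. For $T=a(G)$, let
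$$S(T)=\{a(G') : G'\text{ is a subforest of }G\},$$
so that $|S(T)|=f(G)$. A nonempty pattern occurs in a document exactly when it belongs to $S(T)$ for the full subtree $T$ at some node.

**Lemma 1.** *We have $M_\sigma(n-1)\le P_\sigma(n)\le\sum_{k=0}^{n-1}M_\sigma(k)$. For $h\ge1$, the same holds for documents of depth at most $h+1$ and forests of depth at most $h$.*

*Proof.* The lower bound counts the patterns at the root. For the upper bound, the $i$-th node in preorder has at most $n-i$ proper descendants. □

### 2.2 Optimized Pattern Discovery

A *sample* $\mathcal D$ is a collection of documents, each marked positive or negative. A pattern occurring in $x$ positive and $y$ negative documents has an impurity cost $\Phi(x,y)$. A perfect separation has the least possible cost.

OPTT traverses the rightmost-expansion tree, in which the parent of a pattern is obtained by deleting its rightmost leaf. It prunes below a pattern when
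$$\min\{\Phi(x,0),\Phi(0,y)\}$$
is strictly greater than the best cost seen so far [1, Section 3.4]. We consider OPTT with no size bound, discarding candidates that occur in no document. For fixed $\sigma$, the work per examined pattern is polynomial in the size of the sample.

## 3 Counting Patterns

### 3.1 A Recurrence on Last Occurrences

Fix a forest $F=T_1\cdots T_d$. Put $t_i=f(T_1\cdots T_i)$, with $t_0=1$ and $t_i=0$ for $i<0$. This sequence is nondecreasing. For a tree $X$, let $\mathrm{last}_i(X)$ be the largest $j\le i$ with $X\in S(T_j)$, or $0$ if there is none. The following lemma adapts the standard recurrence for distinct subsequences of a string; see, e.g., [5].

**Lemma 2.** *For $1\le i\le d$,*
$$t_i=1+\sum_X t_{\mathrm{last}_i(X)-1},\tag{1}$$
$$t_i-t_{i-1}=\sum_{X\in S(T_i)}\bigl(t_{i-1}-t_{\mathrm{last}_{i-1}(X)-1}\bigr).\tag{2}$$

*Proof.* Let $j=\mathrm{last}_i(X)$. A forest $GX$ is a subforest of $T_1\cdots T_i$ if and only if $j>0$ and $G$ is a subforest of $T_1\cdots T_{j-1}$. Grouping nonempty subforests by their last tree gives (1), which also holds for $i=0$. Subtraction gives (2). □

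We will read a forest in pieces. After its leading singletons, it splits uniquely into *blocks*. A block consists of a tree with $m+1$ nodes, where $m\ge1$, followed by a maximal string of $g\ge0$ singletons. That first tree is the *head* of the block. The *boundaries* are the end of the leading singletons and the ends of the blocks.

### 3.2 Three Constructions

**Cyclic strings.** Define
$$W(n)=1+W(n-1)+\dots+W(n-\sigma)\qquad(n\ge0),\tag{3}$$
with $W(n)=0$ for $n<0$. In a flat forest, distinct labels that occur have distinct last positions. Thus (1) gives $f(F)\le W(|F|)$, with equality when the labels repeat cyclically. This is the bound of [3,6].

**Two-sided combs.** Over the single label $a$, let
$$C_0=a,\qquad C_{k+1}=a\;\;a(C_k)\;\;a.$$
The forest $C_{k+1}$ has four flat subforests. Every other subforest corresponds uniquely to a nonempty subforest of $C_k$ and a choice of which outer singletons to keep. Hence $f(C_{k+1})=4f(C_k)$, and
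$$|C_k|=3k+1,\qquad f(C_k)=2\cdot4^k.\tag{4}$$

**Strings of cherries.** Over $\{a,b\}$, a *cherry* is a root with exactly two children, which are leaves with different labels. There are four cherries.

Start with the alternating flat forest $abab\cdots$ of length $3k+2$. For $1\le j\le k$, give the node in position $3j$ the children $ab$ if $j\equiv1,2\pmod4$, and $ba$ otherwise. Call the result $E_k$. It has $5k+2$ nodes. For example,
$$E_4=a\;b\;\;a(ab)\;\;b\;a\;\;b(ab)\;\;a\;b\;\;a(ba)\;\;b\;a\;\;b(ba)\;\;a\;b.$$
Consecutive cherries have different root labels, and any four consecutive cherries are distinct. We estimate $f(E_k)$ in Section 4.2.

## 4 Theoretical Analysis

### 4.1 The Case of One Label

In this subsection, $\lambda=\lambda_1=4^{1/3}$.

**Theorem 1.** *We have $M_1(n)\le\lambda^{n+1/2}$, with equality when $n\equiv1\pmod3$. Hence $P_1(n)=\Theta(4^{n/3})$. For each fixed depth there is a $\rho<\lambda$ such that $n$-node documents of at most that depth contain $O(\rho^n)$ patterns.*

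*Proof.* At a boundary $i$, write $t=t_i$. Let $u$ be the sum of $t_i-t_{\mathrm{last}_i(X)-1}$ over the two trees $X$ with at most two nodes. Put
$$Z=\max\Bigl\{t,\frac{t+2u}4\Bigr\},\qquad b_g=\max\Bigl\{g+1,\frac{3g+5}4\Bigr\}.$$
We have $b_g\le\lambda^{g+1/2}$. Indeed, $b_0=5/4<\lambda^{1/2}$, $b_1=2=\lambda^{3/2}$, and $b_{g+1}/b_g\le3/2$ for $g\ge1$. After $g$ leading singletons, $t=g+1$ and $u=g+2$, so $Z=b_g$.

Now read a block with parameters $m,g$ and head $T$. Put $s=|S(T)|\ge2$. By induction on the size of the forest, $s\le\lambda^{m+1/2}$. By (2), the head increases $t$ by some $N\le u+(s-2)t$, and therefore
$$t+2N\le(t+2u)+2(s-2)t\le2sZ.\tag{5}$$
Each following singleton also increases the count by $N$. Marking values at the next boundary by primes, we have $t'=t+(g+1)N$ and $u'=(g+2)N$. Thus
$$t'\le\begin{cases}\frac12(t+2N)+\frac12t,&g=0,\\[2pt] \frac{g+1}2(t+2N),&g\ge1,\end{cases}
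\qquad
\frac{t'+2u'}4\le\frac{3g+5}8(t+2N)-\frac{3t}8.\tag{6}$$
Since $s+\frac12\le\frac54s$, it follows that
$$Z'\le b_gsZ\le\lambda^{m+1+g}Z.\tag{7}$$
Multiplying over the blocks proves the upper bound. The equality cases come from (4), and Lemma 1 gives the order of $P_1$.

For the last assertion, we use induction on the depth of the forest. A flat forest has $n+1$ subforests. Suppose that the child forests of all heads satisfy $f(G)\le K\rho^{|G|}$, where $1<\rho<\lambda$.

Consider two consecutive blocks with $l$ nodes in total, of which $l_1$ lie in the first. Put $Y=\lambda^{l_1}Z$. Since $u\le2t$, we have $Z\le5t/4$. So (5) and (6) give
$$t'\le Y,\qquad t'+2u'\le4Y-\tfrac32t\le4Y-Z.$$
For the second block, (5) improves to $t'+2N'\le2s'Y-Z$. Applying (6) again gives $Z''\le(\lambda^l-\frac12)Z$. On the other hand, the first inequality of (7), used twice, gives $Z''\le K^2l^2\rho^lZ$.

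There is a $\rho'\in(\rho,\lambda)$ with
$$\min\{\lambda^l-\tfrac12,\;K^2l^2\rho^l\}\le(\rho')^l\qquad\text{for all }l\ge1.$$
The second term handles all large $l$, and the first handles the finitely many others. Now group the blocks in pairs. The leading singletons, and a possible unpaired block, each contribute a factor $O((\rho')^l)$, where $l$ is their size. Hence $f(F)=O((\rho')^{|F|})$. Lemma 1 transfers this bound to documents. □

### 4.2 The Case of Two Labels

Let $\mu\approx16.789337$ be the positive root of
$$\mu^4=16\mu^3+13\mu^2+4\mu+4,\tag{8}$$
and put $\lambda=\lambda_2=\mu^{1/5}$. Numerically,
$$\lambda\approx1.75795,\quad\lambda^2\approx3.09039,\quad\lambda^3\approx5.43276,\quad\lambda^4\approx9.55052.$$

**Theorem 2.** *We have $M_2(n)\le1.32\,\lambda^n$ for all $n$, and $f(E_k)>3.5\,\mu^k$ for all $k$. Hence $P_2(n)=\Theta(\lambda^n)$. This rate is attained at depth three, but not at depth two.*

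We prepare for the proof by majorizing the recurrence (1) and defining a potential.

**A majorant.** The *weight* of a head $T$ is $w=|S(T)|-1$. A block is *regular* if its head is a cherry and $g=2$. A *run* is a maximal sequence of consecutive regular blocks. For $1\le j\le i$, define $\omega_{ij}$ as follows.

- If $T_j$ is a singleton, then $\omega_{ij}=0$.
- If $T_j$ heads an irregular block, then $\omega_{ij}$ is its weight.
- List the heads of a run that have position at most $i$, from right to left. They receive the values $3,3,1,1,0,0,\ldots$ in that order.

Put $\tau_{-1}=0$, $\tau_0=1$, and
$$\tau_i=1+\tau_{i-1}+\tau_{i-2}+\sum_{j=1}^i\omega_{ij}\tau_{j-1}\qquad(i\ge1).\tag{9}$$

**Lemma 3.** *For every forest, $t_i\le\tau_i$ for all $i$. For $E_k$, equality holds throughout.*

*Proof.* In (1), the two singletons contribute at most $t_{i-1}+t_{i-2}$. An irregular head is the last occurrence of at most as many larger trees as its weight.

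Consider the larger trees whose last occurrence lies in a given run. There are four two-node trees in all, and each head of the run supplies two. The remaining trees are among the four cherries, and each head supplies one. Since $t_j$ is nondecreasing, their total contribution is bounded using the coefficients
$$(2,2,0,0)+(1,1,1,1)=(3,3,1,1).$$
Induction gives $t_i\le\tau_i$.

In $E_k$, the root labels alternate, consecutive cherries share no two-node pattern, and any four consecutive cherries are distinct. Each estimate is therefore an equality. □

**The state at a boundary.** Put $\Delta_i=\tau_i-\tau_{i-1}$, with $\Delta_{-1}=0$. For the rest of this subsection, the unsubscripted variables at position $i$ are
$$t=\tau_i,\qquad p=\Delta_i,\qquad q=\Delta_i+\Delta_{i-1}.$$
At a boundary we also define $x_1,\dots,x_4$. If the boundary is immediately preceded by $k$ regular blocks, then $x_k$ is the value of $t$ just before those blocks. Otherwise $x_k=0$.

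Subtracting consecutive instances of (9) shows that the next increment is $q$ for a singleton. For a head of weight $w$, it is
$$N=\begin{cases}q+wt,&\text{if the block is irregular},\\ q+3t-2x_2-x_4,&\text{if it is regular}.\end{cases}\tag{10}$$
Inductively $x_k\le t$, so each increment is at least $q$. The increments are therefore nonnegative and nondecreasing, which gives
$$0\le p\le q\le2p,\qquad q\le t.\tag{11}$$

Put
$$\alpha=\frac{4\mu}{\mu^2-4\mu-1}\approx0.314224,\qquad\beta=\frac{2\mu+2}{\mu^2-4\mu-1}\approx0.166470,$$
and set
$$y=\alpha q+\beta p,\qquad U=t+y.$$
Let $r_g$ and $R_g$ both satisfy the recurrence $z_g=z_{g-1}+z_{g-2}+1$, starting from
$$r_{-1}=0,\quad r_0=1,\qquad R_{-1}=\alpha,\quad R_0=1+\alpha+\beta.$$
The increments within a block are $N,\ N+p,\ 2N+p,\ 3N+2p,\ldots$. Summing them, we obtain at the next boundary
$$t'=t+r_gN+r_{g-1}p,\qquad U'=t+R_gN+R_{g-1}p.\tag{12}$$
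The constants $\alpha,\beta$ were chosen so that
$$R_1=2+2\alpha+\beta=\mu\beta,\qquad R_2=4+3\alpha+2\beta=\mu\alpha.$$

**The potential.** Define $V=U-\sum_{k=1}^4\gamma_kx_k$, where
$$\gamma_1=\frac{2\alpha}\mu+\frac\alpha{\mu^3},\qquad\gamma_2=2\alpha+\frac\alpha{\mu^2},\qquad\gamma_3=\frac\alpha\mu,\qquad\gamma_4=\alpha.$$

**Lemma 4.** *Across a regular block, $V'=\mu V$.*

*Proof.* We have $(x_1',x_2',x_3',x_4')=(t,x_1,x_2,x_3)$. By (10) and (12),
$$V'=(1+3\mu\alpha-\gamma_1)t+\mu y-\gamma_2x_1-(2\mu\alpha+\gamma_3)x_2-\gamma_4x_3-\mu\alpha x_4.$$
The coefficient of each $x_k$ is $-\mu\gamma_k$. It remains to check that $1+3\mu\alpha-\gamma_1=\mu$. After substituting for $\alpha$ and clearing denominators, this becomes
$$(\mu-1)(\mu^4-16\mu^3-13\mu^2-4\mu-4)=0,$$
which follows from (8). □

*Proof of Theorem 2.* For $E_k$, the potential after the two leading singletons is $R_2$, and all $k$ blocks are regular. So at the end $V=R_2\mu^k$. By (11), $V\le R_0t$, and by Lemma 3, $t=f(E_k)$. Thus $f(E_k)\ge(R_2/R_0)\mu^k>3.5\mu^k$.

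We prove the upper bound by induction on the size of the forest. A head with $m+1$ nodes then has integer weight
$$1\le w\le1.32\lambda^m-1.\tag{13}$$
We claim that at each boundary, if $n$ nodes have been read, then
$$t\le1.32\lambda^n,\qquad y\le0.5\lambda^n,\qquad V\le1.708\lambda^n.\tag{14}$$
At the last boundary, this and Lemma 3 give the required bound.

*Step 1: singletons.* A singleton changes $y$ to $(\alpha+\beta)q+\alpha p$. This is at most $\lambda y$, because $p\le q$, $\lambda\alpha-\alpha-\beta>0.07$ and $\alpha-\lambda\beta<0.03$.

For $g=0,\dots,4$, the values of $r_g$ are $1,2,4,7,12$, and those of $R_g$ are approximately
$$1.4807,\quad2.7949,\quad5.2756,\quad9.0705,\quad15.3461.$$
These values and the recurrence give
$$r_{g+1}\le\lambda r_g,\qquad R_{g+1}\le\lambda R_g\qquad(g\ge2).\tag{15}$$
Checking $g=0,1,2$ directly, we conclude that
$$r_g\le1.32\lambda^g,\qquad R_g\le1.708\lambda^g\qquad(g\ge0).\tag{16}$$
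Initially $y=\alpha+\beta<0.5$, and after $g$ leading singletons we have $t=r_g$ and $V=R_g$. So (14) holds at the first boundary.

*Step 2: reduction to two points.* Suppose that (14) holds up to the present boundary. Each $x_k$ is zero or is the value of $t$ at a boundary $5k$ nodes earlier. Hence
$$\sum_k\gamma_kx_k\le1.32\lambda^n\sum_k\gamma_k\mu^{-k}=1.32\cdot4\alpha(\mu^{-2}+\mu^{-4})\lambda^n<0.006\lambda^n.$$
So $t+y\le1.714\lambda^n$. Together with (14), this shows that a linear function of $(t,y)/\lambda^n$ with nonnegative coefficients is at most its larger value at the two points
$$(1.32,\;0.394)\qquad\text{and}\qquad(1.214,\;0.5).\tag{17}$$

Let the next block have parameters $m,g$ and weight $w$. We bound $t'$, $U'$ and $y'$, recalling that $V'\le U'$. By Step 1, it suffices to bound $y$ just after the head, where it equals $(\alpha+\beta)N+\alpha p$. By (12) and (15), the bounds on $t'$ and $U'$ for $g>3$ follow from those for $g=3$.

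This leaves nine inequalities of the form
$$c_0t+c_1N+c_2p\le\kappa\lambda^{n+m+1},\tag{18}$$
listed in Table 2. In each row we choose
$$\theta\ge\max\Bigl\{\frac{c_1+c_2}{\alpha+\beta},\;\frac{2c_1+c_2}{2\alpha+\beta}\Bigr\}.$$
Since $p\le q\le2p$, we have $c_1q+c_2p\le\theta y$. Also $N\le q+wt$. By (17), inequality (18) therefore holds whenever $H(w)\le\lambda^{m+1}$, where
$$H(w)=\frac1\kappa\max\bigl\{1.32(c_0+c_1w)+0.394\,\theta,\;\;1.214(c_0+c_1w)+0.5\,\theta\bigr\}.$$

**Table 2.** The nine inequalities. The last two columns are rounded upward.

| Quantity | $c_0$ | $c_1$ | $c_2$ | $\kappa$ | $\theta$ | $H(1)$ | $H(3)$ |
|---|---|---|---|---|---|---|---|
| $y$ after the head | 0 | $\alpha+\beta$ | $\alpha$ | $0.5$ | 1.7 | 2.87 | 5.21 |
| $t'$, $g=0$ | 1 | 1 | 0 | $1.32$ | 2.6 | 2.83 | 4.78 |
| $t'$, $g=1$ | 1 | 2 | 1 | $1.32\lambda$ | 6.3 | 2.93 | 5.06 |
| $t'$, $g=2$ | 1 | 4 | 2 | $1.32\lambda^2$ | 12.6 | 3.04 | 5.43 |
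| $t'$, $g=3$ | 1 | 7 | 4 | $1.32\lambda^3$ | 22.9 | 2.96 | 5.33 |
| $U'$, $g=0$ | 1 | $R_0$ | $\alpha$ | $1.708$ | 4.2 | 3.00 | 5.18 |
| $U'$, $g=1$ | 1 | $R_1$ | $R_0$ | $1.708\lambda$ | 8.9 | 3.02 | 5.30 |
| $U'$, $g=2$ | 1 | $R_2$ | $R_1$ | $1.708\lambda^2$ | 16.8 | 3.04 | **5.47** |
| $U'$, $g=3$ | 1 | $R_3$ | $R_2$ | $1.708\lambda^3$ | 29.9 | 2.93 | 5.31 |

*Step 3: the size of the head.* Every row has $c_1\le\kappa$, by (16) and $\alpha+\beta<0.5$. So $H$ is increasing with slope at most $1.32$. In particular, $H(w)\le1.32w+1.51$ for $w\ge3$. We now apply (13).

- If $m=1$, then $w=1$ and $H(w)\le3.04<\lambda^2$.
- If $m=2$ and $w\le2$, then $H(w)\le4.36<\lambda^3$.
- If $m=2$ and $w=3$, then the child forest has two nodes and four subforests, so the head is a cherry. We have $H(3)\le5.43<\lambda^3$ except at the bold entry. That entry concerns a regular block, for which Lemma 4 gives the required bound on $V'$ directly.
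- If $m=3$, then $w\le6$ and $H(w)\le9.43<\lambda^4$.
- If $m=4$, then $w\le11$ and $H(w)\le16.03<\lambda^5$.
- If $m\ge5$, then $H(w)\le1.7424\lambda^m+0.19<\lambda^{m+1}$, since $(\lambda-1.7424)\lambda^5>0.26$.

This proves (14) at the next boundary, and hence the upper bound.

Lemma 1 and monotonicity now give $P_2(n)=\Theta(\lambda^n)$. The documents $a(E_k)$ have depth at most three. At depth two, (3) limits the rate to $(1+\sqrt5)/2<\lambda$. □

The constant $1.32$ is nearly best possible: (9) gives $f(E_2)=1144>1.313\lambda^{12}$.

### 4.3 The Case of Three or More Labels

Let $\sigma\ge3$, and let $\lambda=\lambda_\sigma$ be the positive root of $x^\sigma=x^{\sigma-1}+\dots+1$. Then $\lambda=2-\lambda^{-\sigma}$. We have $\lambda_3\approx1.839287$, and $\lambda_\sigma>1.9$ for $\sigma\ge4$. Recall $W$ from (3), and note that $W(n)=2^n$ for $0\le n\le\sigma$.

**Theorem 3.** *For $\sigma\ge3$, we have $M_\sigma(n)=W(n)$ for all $n$. For $n\ge2$,*
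$$P_\sigma(n)=2W(n-2)-1+\min\{\sigma,n\}=\Theta(\lambda^n).$$

The proof compares nested forests with cyclic strings by means of three inequalities.

**Lemma 5.** *The following hold.*

*(a) $\lambda W(n)\le W(n+1)\le2W(n)$ for $n\ge0$.*

*(b) $W(m)-1\le\sqrt\lambda\,(\lambda^m-1)$ for $m\ge0$.*

*(c) If $i,j\ge0$, $i+j\ge1$ and $m\ge1$, then*
$$W(i+j+1)+\bigl(W(i)W(j)+1\bigr)\bigl(W(m)-1\bigr)\le W(i+j+m+1).$$

*Proof.* (a) By (3), $W(n+1)=2W(n)-W(n-\sigma)$. Inductively, $0\le W(n-\sigma)\le\lambda^{-\sigma}W(n)$, which gives both bounds.

(b) The case $m=0$ is trivial. First let $\sigma=3$. For $m=1,2,3$, the left side is $1,3,7$, and the right side exceeds $1.13,\ 3.23,\ 7.08$.

For $m=4,5,6$, the numbers $W(m)+\frac12$ are $15.5,\ 28.5,\ 52.5$, while $\lambda^{m+1/2}$ exceeds $15.52,\ 28.54,\ 52.507$. Both sequences satisfy $z_m=z_{m-1}+z_{m-2}+z_{m-3}$. Hence $W(m)+\frac12\le\lambda^{m+1/2}$ for all $m\ge4$. This suffices because $\sqrt\lambda-1<\frac12$.

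Now let $\sigma\ge4$. Bernoulli's inequality gives
$$(\lambda/2)^{\sigma-1}\ge1-\tfrac12(\sigma-1)\,1.9^{-\sigma}>0.88.$$
For $1\le m\le\sigma$, it follows that
$$W(m)-1=\sum_{k=0}^{m-1}2^k\le\frac{\lambda^m-1}{0.88(\lambda-1)}\le\sqrt\lambda\,(\lambda^m-1).$$
For $m>\sigma$, induction and (3) give $W(m)-1\le\lambda^{m+1/2}-\sigma(\sqrt\lambda-1)$. This suffices because $(\sigma-1)(\sqrt\lambda-1)>1$.

(c) Assume that $i\ge j$. If $(i,j)=(1,0)$, the assertion is $3W(m)+1\le W(m+2)$. It follows from (a), the inequality $\lambda^2>3$, and integrality.

In all other cases,
$$W(i+j+1)\ge\sqrt\lambda\,\bigl(W(i)W(j)+1\bigr).\tag{19}$$
For $i=j=1$, this says $8\ge5\sqrt\lambda$. For $i\ge2$, parts (a) and (b) give
$$W(i+j+1)\ge\lambda^{j+1}W(i)\ge\sqrt\lambda\,\bigl(W(j)+\sqrt\lambda-1\bigr)W(i),$$
and $(\sqrt\lambda-1)W(i)>0.35\cdot4>1$. By (19) and (b), the left side of (c) is at most $\lambda^mW(i+j+1)$. Part (a) finishes the proof. □

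To count patterns rooted anywhere, let $F_v$ be the child forest of a node $v$ of $F$, and put
$$e(F)=\sum_v\bigl(f(F_v)-1\bigr).$$

**Lemma 6.** *Every forest $F$ with $n$ nodes satisfies $f(F)+\frac12e(F)\le W(n)$. If $F$ is not a single tree, then $f(F)+e(F)\le W(n)$.*

*Proof.* We use induction on $n$. If $F$ is flat, then $e(F)=0$, and the bound is that of Section 3.2.

If $F=a(G)$, then $f(F)=f(G)+1$ and $e(F)=e(G)+f(G)-1$. Hence
$$f(F)+\tfrac12e(F)=\bigl(f(G)+\tfrac12e(G)\bigr)+\tfrac12\bigl(f(G)+1\bigr)\le\tfrac12\bigl(3W(n-1)+1\bigr).$$
This is at most $W(n)$, by Lemma 5(a) and integrality.

Otherwise write $F=F_1\,a(G)\,F_2$, where $|F_1|=i$, $|F_2|=j$, $i+j\ge1$ and $|G|=m\ge1$. The forest $F^\circ=F_1\,a\,F_2$ is smaller than $F$ and has at least two trees. Separating the deletions that retain a node of $G$ from those that do not, we get
$$f(F)\le f(F^\circ)+f(F_1)f(F_2)\bigl(f(G)-1\bigr).$$
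Also $e(F)=e(F^\circ)+f(G)-1+e(G)$. Since $W(i)W(j)+1\ge2$, the induction hypothesis yields
$$f(F)+e(F)\le W(i+j+1)+\bigl(W(i)W(j)+1\bigr)\bigl(f(G)+\tfrac12e(G)-1\bigr).$$
The last factor is at most $W(m)-1$, so Lemma 5(c) applies. □

*Proof of Theorem 3.* Lemma 6 and the cyclic strings give $M_\sigma(n)=W(n)$. By Lemma 5, $\lambda^n\le W(n)\le\lambda^{n+1/2}$.

Let a document with $n\ge2$ nodes have child forest $F$. It has at most $\min\{\sigma,n\}$ singleton patterns and at most $f(F)+e(F)-1$ other patterns. If $F$ is not a single tree, then
$$f(F)+e(F)\le W(n-1)\le2W(n-2).$$
If $F$ is a single tree with child forest $G$, then
$$f(F)+e(F)=2f(G)+e(G)\le2W(n-2).$$
This proves the upper bound.

For equality, take $a(b(G))$, where $a\ne b$ and $G$ is a cyclic flat forest of length $n-2$ whose cycle lists $a,b$ last. There are $W(n-2)$ nonsingleton patterns at the root and $W(n-2)-1$ at its child. These two sets are disjoint, since their root labels differ. The document uses $\min\{\sigma,n\}$ labels. □

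### 4.4 The Worst Case of OPTT

**Theorem 4.** *Fix $\sigma\ge1$ and an impurity function. On a sample $\mathcal D$ of documents with at most $n$ nodes each, OPTT without a size bound examines $O(|\mathcal D|\lambda_\sigma^n)$ patterns. For every $n$, there is a sample of two such documents on which it examines $\Omega(\lambda_\sigma^n)$ patterns, whatever its search order.*

*Proof.* Each examined nonempty pattern occurs in some document and is examined once. So there are at most $|\mathcal D|P_\sigma(n)$ of them.

For the lower bound, take one positive and one negative document, one of which attains $P_\sigma(n)$. For any occurring pattern, $(x,y)$ is $(1,0)$, $(0,1)$ or $(1,1)$. At least one of $(x,0)$ and $(0,y)$ is then a perfect separation, whose cost cannot exceed the best cost seen so far. Thus no occurring pattern is pruned. Every ancestor of an occurring pattern in the search tree also occurs, so all of them are examined. Theorems 1–3 complete the proof. □

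## 5 Conclusion

We determined the maximum number of patterns in a labeled ordered tree up to a constant factor for every alphabet, and exactly for alphabets with at least three labels. The depth needed for the worst-case rate falls from unbounded, to three, to two as the alphabet grows from one label to three. Convexity pruning does not lower this rate.

For one and two labels, we have not determined the exact value of $P_\sigma(n)$. The rate for one label at each fixed depth greater than two is also left open.
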